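# A RANDOM CORRECTION METHOD FOR NONCONVEX FUNCTIONALS WITH DECAYING HESSIAN SPECTRUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A correction taken from a random subspace is known to remove the largest eigenvalues from a quadratic minimization problem. We prove the same for twice continuously differentiable functionals on $\mathbb R^d$, convex or not. Suppose that at every point the positive eigenvalues of the Hessian, after the $r$ largest are discarded, have sum at most $\Theta$. Then, with probability at least $1-e^{-n/C}$, a random affine subspace of dimension $n\ge C(r+1)$ through $x_0$ contains a point whose value exceeds the value at a prescribed point $y$ by at most $C\Theta\|y-x_0\|^2/n$. The constant $C$ is absolute.

We then consider functionals whose $j$-th Hessian eigenvalue is everywhere at most $a_j>0$ and which have a global minimizer within distance $R$ of $x_0$. For small $\varepsilon$, randomized global minimization to accuracy $\varepsilon$ is possible with a number of evaluations independent of $d$ if and only if $\sum a_j<\infty$. The optimal number is then $\prod_j(1+a_jR^2/2\varepsilon)^{1/2+o(1)}$ as $\varepsilon\to0$.

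## 1. INTRODUCTION

We study the minimization of a functional $F\in C^2(H)$, where $H=\mathbb R^d$. None of our bounds depends on $d$, so $H$ may be an arbitrarily fine discretization of a Hilbert space. Let $\lambda_1(x)\ge\dots\ge\lambda_d(x)$ be the eigenvalues of $F''(x)$, and write $\lambda^+=\max(\lambda,0)$. Our basic assumption is that, for some integer $r\ge0$ and some $\Theta>0$,

$$\sum_{j>r}\lambda_j^+(x)\le\Theta\qquad\forall x\in H. \tag{1}$$

The $r$ largest eigenvalues, the negative eigenvalues and the eigenvectors are unrestricted.

For $F(x)=\frac12(Ax,x)-(f,x)$ with $A$ positive definite, El-Attar [1] adds to each steepest descent step the best correction from a subspace $H_n=\operatorname{span}\{\phi_1,\dots,\phi_n\}$. The same device is known for conjugate gradients as deflation [2]. It replaces $A$ by its Schur complement $W$ on $H\ominus H_n$. In particular, if $x^*$ is the solution and $\eta=\|W\|$, then

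$$\min_{x_0+H_n}F\le F(x^*)+\frac\eta2\|x^*-x_0\|^2. \tag{2}$$

The analysis in [1] gives only $\eta\le\|A\|$, and that paper closes by pointing to nonlinear functionals. Two questions result. How small can $\eta$ be when the $\phi_i$ are chosen without knowledge of the problem? Does the gain survive when $F$ is not quadratic?

For quadratics the first question is settled. If the $\phi_i$ are Gaussian and $n$ is a large multiple of $r$, then $\eta=O(\Theta/n)$. This is the basis of randomized low-rank approximation and preconditioning [3–5]. The role of summability of the spectrum was identified in [6].

Much less is known for nonconvex $F$. Random subspaces succeed when $F$ depends on a few fixed linear variables [7, 8]. For general Lipschitz functionals, the success probabilities obtained in [8] are exponentially small in $d$. Small random subspaces work well in experiments with neural networks [9]. The explanation in [10] computes the threshold for quadratic wells and otherwise uses Gordon's escape theorem, which for a nonconvex set gives only a condition for missing it. Pointwise bounds on the Hessian spectrum are used in [11, 12], but for convex problems or for stationary points.

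In this paper we prove (2) with $\eta=C\Theta/n$, with high probability, under (1) alone and for $n\ge C(r+1)$ (Theorem 1). The point $x^*$ may be any prescribed point, in particular a global minimizer. The difficulty lies in discarding $r$ unbounded eigenvalues whose eigenvectors move.

To describe the sharp consequences, fix $R>0$ and numbers $a_1\ge a_2\ge\dots>0$, and take $x_0=0$. Let $\mathcal F_d$ be the class of all $F\in C^2(\mathbb R^d)$ that have a global minimizer of norm at most $R$ and satisfy $\lambda_j(x)\le a_j$ for all $x$ and $j$. Put

$$\nu(\varepsilon)=\sum_{j\ge1}\min\Big(1,\frac{a_jR^2}{\varepsilon}\Big),\qquad D(u)=\sum_{j\ge1}\ln(1+ua_j). \tag{3}$$

We obtain two results for these classes, in the worst case over $d$.

i) For $\varepsilon\le a_1R^2/4$, the least dimension of a random correction space, chosen independently of $F$, that reaches the global minimum within $\varepsilon$ is $\nu(\varepsilon)$ up to absolute factors (Theorem 2).

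ii) If $\sum a_j<\infty$, the least number $N(\varepsilon)$ of evaluations with which a randomized method reaches that accuracy satisfies $\ln N(\varepsilon)\sim\frac12D(R^2/2\varepsilon)$ as $\varepsilon\to0$. If $\sum a_j=\infty$ and $\varepsilon<a_1R^2/2$, no finite number suffices (Theorem 3).

Thus the square root of a Fredholm determinant replaces the classical count $\varepsilon^{-d/2}$ of [13].

Several tools are borrowed. Brownian motion confined to moving subspaces is used for curvature flows in [14], and a related construction appears in [15]. Proving that a set meets random subspaces by means of a measure of finite energy is classical in fixed dimension [16]. Harmonic expansions of averages over random subspaces are used in [17]. The entropy estimate of Section 4 follows [18, 19]. The step that gives a probability close to one, with $n$ linear in $r$, is the high-order vanishing argument of Lemma 3.

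## 2. THE RANDOM CORRECTION METHOD

Let $\phi_1,\dots,\phi_n$ be independent standard Gaussian vectors in $H$. Let $\Phi$ be the $d\times n$ matrix with these columns, and let $H_n$ be its range. The iteration is

$$x_k=x_{k-1}-\tau_k\nabla F(x_{k-1})+\Phi_kc_k,\qquad k=1,2,\dots, \tag{4}$$

where $\tau_k\in\mathbb R$ and $c_k\in\mathbb R^n$ minimize $F(x_k)$ globally. This is the step of [1], except that a new independent copy $\Phi_k$ of $\Phi$ is drawn at each iteration.

To analyze one correction, we first construct a random point that is nearly Gaussian and at which $F$ is small. This point is used only in the proofs. Throughout, $B$ is a standard Brownian motion in $H$, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

**Lemma 1.** Let $y\in H$ and $T,\zeta>0$. Let $w_1,\dots,w_d:[0,T]\to[0,1]$ and $\beta:[0,T]\to\mathbb R$ be continuous, with

$$\sum_jw_j(s)^2\lambda_j^+(x)\le\beta(s)\qquad\forall s,x.$$

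There is a predictable matrix process $\Sigma_s$ with $\|\Sigma_s\|\le1$ such that $X_t=y+\int_0^t\Sigma_s\,dB_s$ has the following properties.

a) With probability at least $1-\zeta$, we have $F(X_T)<F(y)+\frac12\int_0^T\beta\,ds+\zeta$.

b) $\|I-\Sigma_s\|_{HS}^2\le1+\sum_j(1-w_j(s))^2$.

c) If $w_j=0$ for $j\le r$ and $w_j=1$ for $j>r$, then $I-\Sigma_s$ is an orthogonal projector of rank at most $r+1$.

**Proof:** Choose orthonormal eigenvectors $v_j(x)$ of $F''(x)$, Borel measurable in $x$. Put $V=\sum_jw_j(s)v_jv_j^T$. Let $e$ be the unit vector along $V\nabla F(x)$, or $e=0$ if that vector vanishes. Define

$$\Sigma(s,x)=V(I-ee^T).$$

Then $\Sigma^T\nabla F(x)=0$. Since $\Sigma\Sigma^T\le V^2$, replacing $F''(x)$ by its positive part gives $\operatorname{tr}(\Sigma^TF''(x)\Sigma)\le\beta(s)$.

In the identity $I-\Sigma=(I-V)(I-ee^T)+ee^T$, the two terms are orthogonal in the Hilbert–Schmidt inner product. This gives b). In case c), $V$ is a projector whose range contains $e$, so $\Sigma=V-ee^T$.

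Take a grid of mesh $h$, and let $[s]$ be the last grid point before $s$. Define $X$ interval by interval with $\Sigma_s=\Sigma(s,X_{[s]})$. By Itô's formula, $F(X_T)-F(y)-\frac12\int\beta\,ds$ is at most

$$\int_0^T\big(\nabla F(X_s)-\nabla F(X_{[s]}),\Sigma_s\,dB_s\big)+\frac12\int_0^T\operatorname{tr}\Sigma_s^T\big(F''(X_s)-F''(X_{[s]})\big)\Sigma_s\,ds.$$

By Doob's inequality there is a ball, independent of $h$, in which the path stays with probability at least $1-\zeta/2$. On this ball $\nabla F$ and $F''$ are uniformly continuous, and $\mathbb E\|X_s-X_{[s]}\|^2\le dh$. Both integrals, stopped on leaving the ball, therefore tend to zero in $L^2$ as $h\to0$. A small $h$ gives a). ∎

## 3. RATE OF CONVERGENCE

The sublevel set reached in Lemma 1 may have arbitrarily small Gaussian measure. We show that it nevertheless meets $H_n$.

Let $\mu$ be the standard Gaussian measure on $H$, and let $\|\cdot\|_2$ be the norm of $L^2(\mu)$. This space is the orthogonal sum of the spaces $\mathcal P_j$ spanned by the Hermite polynomials of total degree $j$. The operator

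$$T_\rho f(x)=\int f\big(\rho x+\sqrt{1-\rho^2}\,z\big)\,d\mu(z)$$

preserves integrals and acts on $\mathcal P_j$ as multiplication by $\rho^j$. Shifting $z$ and applying the Cauchy–Schwarz inequality gives, for $0\le\rho<1$,

$$|T_\rho f(x+h)|\le\big(T_\rho(f^2)(x)\big)^{1/2}\exp\frac{\|h\|^2}{2(1-\rho^2)}. \tag{5}$$

In the next two lemmas,

$$X=y+B_1-\int_0^1P_s\,dB_s,\qquad m\ge\max(\|y\|^2,\,2r+8), \tag{6}$$

where the $P_s$ are predictable orthogonal projectors of rank at most $r+1$, and $m$ is an integer.

**Lemma 2.** There is an event $G_0$ of probability at least $3/4$ such that, for all $j\ge m$ and $f\in\mathcal P_j$,

$$\mathbb E\big[|f(X)|1_{G_0}\big]\le(1+j/m)^{50m}\|f\|_2. \tag{7}$$

**Proof:** Put $t_i=2^{-i}$. For $i\ge1$, the interval $I_i=[1-t_{i-1},1-t_i]$ has length $t_i$. Let $\xi_i$ be the increment of $B$ over $I_i$, and put

$$h_0=y,\qquad h_i=-\int_{I_i}P_s\,dB_s.$$

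Then $X=B_1+\sum_{i\ge0}h_i$.

Let $N_s$ be the integral of $P\,dB$ over the first $s$ units of time in $I_i$. By Itô's formula, the positive process

$$(1+s/t_i)^{-(r+1)/2}\exp\frac{\|N_s\|^2}{2(t_i+s)}$$

has nonpositive drift, because $\operatorname{tr}P\le r+1$ and $\|PN_s\|\le\|N_s\|$. Hence the expectation of $\exp(\|h_i\|^2/4t_i)$, conditional on the past of $I_i$, is at most $2^{(r+1)/2}$.

Put $Q_J=\sum_{i=1}^J\|h_i\|^2/t_i$. Then $2^{-(r+1)J/2}e^{Q_J/4}$ is a positive supermartingale starting at $1$. With probability at least $3/4$ it never exceeds $4$. Call this event $G_0$. On it,

$$Q_J\le2(r+1)J\ln2+4\ln4\le mJ\qquad\forall J\ge1. \tag{8}$$

Fix $J\ge1$ and put $Y=B_1+\sum_{i=0}^Jh_i$. We regard $h_i$ as a shift of the next increment $\xi_{i+1}$. Define

$$U=\sum_{i=0}^J\frac{(h_i,\xi_{i+1})}{t_{i+1}},\qquad V=\sum_{i=0}^J\frac{\|h_i\|^2}{t_{i+1}},\qquad L=e^{-U-V/2}.$$

Under the probability with density $L$, each $\xi_{i+1}+h_i$ with $i\le J$ is, conditionally on the past, centered Gaussian with covariance $t_{i+1}I$. The later increments are unchanged. Thus $Y$ has law $\mu$ under this probability.

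Also $\mathbb Ee^{U-V/2}=1$, and (8) gives $V\le2m(J+1)$ on $G_0$. Hence $\mathbb E[L^{-1}1_{G_0}]\le e^{2m(J+1)}$. The Cauchy–Schwarz inequality yields, for every $g\ge0$,

$$\mathbb E\big[g(Y)^{1/2}1_{G_0}\big]\le e^{m(J+1)}\Big(\int g\,d\mu\Big)^{1/2}. \tag{9}$$

The remaining shifts are small. On $G_0$ we have $\|h_i\|^2\le m\,i\,t_i$ for $i\ge1$. Since $J+l\le l(J+1)$ for $l\ge1$,

$$\|X-Y\|^2\le m(J+1)t_J\Big(\sum_{l\ge1}\sqrt l\,2^{-l/2}\Big)^2\le20m(J+1)t_J.$$

Choose $\rho>0$ with $1-\rho^2=t_J$. Apply (5), and then (9) with $g=T_\rho(f^2)$. For $f\in\mathcal P_j$ we obtain

$$\rho^j\,\mathbb E\big[|f(X)|1_{G_0}\big]\le e^{11m(J+1)}\|f\|_2.$$

Finally let $\ell=\log_2(1+j/m)\ge1$ and $J=\lceil\ell\rceil$. Then $J+1\le3\ell$. Moreover $\rho^2\ge j/(j+m)$, so $\rho^{-j}\le e^{m/2}$. The total factor is at most $e^{33.5m\ell}\le(1+j/m)^{50m}$. ∎

**Lemma 3.** There is an absolute constant $C_0$ with the following property. If $S\subset H$ is open, $\mathbb P(X\in S)>3/4$ and $n\ge C_0m$, then with probability at least $1-e^{-m}$ there is a unit vector $c\in\mathbb R^n$ with $\Phi c\in S$.

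**Proof:** Let $Z$ be the closed set of matrices $\Phi$ for which no such $c$ exists. Let $dc$ be the uniform probability on the unit sphere of $\mathbb R^n$, and define

$$(\mathcal Rf)(\Phi)=\int f(\Phi c)\,dc.$$

Each $\Phi c$ has law $\mu$. Hence $\mathcal R$ is a positive, integral-preserving contraction between the two Gaussian $L^2$ spaces. The function $g=\mathcal R^*1_Z$ satisfies

$$0\le g\le1,\qquad\int g\,d\mu=\mathbb P(\Phi\in Z),\qquad g=0\ \text{a.e. on }S. \tag{10}$$

The last property holds because $\mathcal R1_S$ vanishes on $Z$.

We first bound the Hermite components $g_j\in\mathcal P_j$ of $g$. The Gaussian vectors $\Phi c$ and $\Phi c'$ have correlation $(c,c')$. For $f\in\mathcal P_j$ it follows that

$$\mathbb E(\mathcal Rf)^2=M_j\|f\|_2^2,\qquad M_j=\iint(c,c')^j\,dc\,dc'.$$

Since $\|g_j\|_2^2=\mathbb E[1_Z\,\mathcal Rg_j]$, we get $\|g_j\|_2\le M_j^{1/2}$.

For odd $j$ we have $M_j=0$. For even $j$, Bernoulli's inequality gives

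$$\frac1{M_j}=\prod_{i=0}^{j/2-1}\frac{n+2i}{1+2i}\ge\prod_{i=0}^{j/2-1}\Big(1+\Big(\frac nm-1\Big)\frac m{m+2i}\Big)\ge\prod_{i=0}^{j/2-1}\Big(\frac nm\Big)^{m/(m+2i)}.$$

The exponents have sum at least $\frac m2\ln(1+j/m)$. Taking $\ln C_0=224$, we obtain

$$\|g_j\|_2\le(1+j/m)^{-56m}. \tag{11}$$

Choose a compact set $K\subset S$ with $\mathbb P(X\in K)\ge3/4$, and put $G=G_0\cap\{X\in K\}$. Then $\mathbb P(G)\ge1/2$. For $0\le\rho<1$ define

$$\psi(\rho)=\mathbb E\big[T_\rho g(X)1_G\big]=\sum_{j\ge0}\alpha_j\rho^j,\qquad\alpha_j=\mathbb E\big[g_j(X)1_G\big].$$

The expansion is valid because $T_\rho$ maps $L^2(\mu)$ continuously into $C(K)$.

We have $\binom jm\le(ej/m)^m\le(1+j/m)^{2m}$. Together with (7) and (11), this gives

$$\sum_{j\ge m}\binom jm|\alpha_j|\le\sum_{j\ge m}(1+j/m)^{-4m}\le2\cdot16^{-m}. \tag{12}$$

Thus $\psi$ extends to a function in $C^m[0,1]$ with $|\psi^{(m)}|/m!\le2\cdot16^{-m}$.

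On the other hand, (10) shows that

$$0\le T_\rho g(x)\le\mu\{z:\rho x+\sqrt{1-\rho^2}\,z\notin S\}.$$

The compact set $K$ is at positive distance from the complement of $S$. As $\rho\to1$, the right side therefore tends to zero faster than every power of $1-\rho$, uniformly on $K$. The constants in this decay depend on $d$ and $K$, but we need only its consequence

$$\psi(1)=\psi'(1)=\dots=\psi^{(m-1)}(1)=0.$$

Taylor's formula at $\rho=1$ and (12) now give $\psi(0)\le2\cdot16^{-m}$. Since $\psi(0)=\mathbb P(G)\,\mathbb P(\Phi\in Z)$, we conclude that $\mathbb P(\Phi\in Z)\le4\cdot16^{-m}\le e^{-m}$. ∎

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $F\in C^2(\mathbb R^d)$ satisfy (1), let $n\ge C(r+1)$, and put $\eta=C\Theta/n$. Fix $R>0$ and points $x_0,y$ with $\|y-x_0\|\le R$. With probability at least $1-e^{-n/C}$, there is $x\in x_0+H_n$ such that

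$$F(x)\le F(y)+\frac\eta2R^2. \tag{13}$$

One may take $x=x_0+s\Phi c$ with $\|c\|=1$, where $s$ depends only on $R$ and $n$.

**Proof:** Put $C=8C_0$, $m=\lfloor n/C_0\rfloor$ and $s=R/\sqrt m$. Then $m\ge8(r+1)$ and $m\ge n/C$.

The functional $\tilde F(z)=F(x_0+sz)$ satisfies (1) with $s^2\Theta$ in place of $\Theta$. The point $\tilde y=(y-x_0)/s$ satisfies $\|\tilde y\|^2\le m$. Apply Lemma 1 to $\tilde F$ and $\tilde y$, with $T=1$, $\beta=s^2\Theta$, $\zeta<1/4$ and the weights in c). We obtain a point of the form (6) that lies, with probability greater than $3/4$, in the open set

$$S=\{z:\tilde F(z)<F(y)+s^2\Theta/2+\zeta\}.$$

By Lemma 3, with probability at least $1-e^{-m}$,

$$\min_{\|c\|=1}F(x_0+s\Phi c)<F(y)+\frac{\Theta R^2}{2m}+\zeta.$$

These events decrease as $\zeta\downarrow0$, and (13) holds on their intersection. ∎

The rate of (4) follows under the Polyak–Łojasiewicz inequality, which does not require convexity.

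**Corollary.** Let $F$, $n$ and $\eta$ be as in Theorem 1. Suppose that $F^*=\inf F$ is finite, that $\|\nabla F\|^2\ge2\sigma(F-F^*)$ on $H$ for some $\sigma>0$, and that the minima in (4) are attained. Then

$$\mathbb E\big[F(x_k)-F^*\big]\le q^k\big(F(x_0)-F^*\big),\qquad q=\frac{\eta+\sigma e^{-n/C}}{\eta+\sigma}.$$

**Proof:** Condition on $x_{k-1}$. Let $\Delta=F(x_{k-1})-F^*>0$ and $\theta=\sigma/(\eta+\sigma)$. Along the unit-speed curve of steepest descent, $\sqrt{F-F^*}$ decreases at rate at least $\sqrt{\sigma/2}$. Within distance $R=\theta\sqrt{2\Delta/\sigma}$ of $x_{k-1}$ there is therefore a point $y$ with $F(y)-F^*=(1-\theta)^2\Delta$. By (13), with probability at least $1-e^{-n/C}$,

$$F(x_k)-F^*\le\big((1-\theta)^2+\theta^2\eta/\sigma\big)\Delta=\frac{\eta\Delta}{\eta+\sigma}.$$

In the remaining case $F(x_k)-F^*\le\Delta$. ∎

We next show that Theorem 1 is optimal for every sequence $(a_j)$. Let $n(\varepsilon)$ be the least $n$ with the following property. For every $d$ there is a distribution on subspaces of $\mathbb R^d$ of dimension at most $n$ such that, for each $F\in\mathcal F_d$, the subspace contains a point with $F\le\min F+\varepsilon$ with probability at least $1/2$. If there is no such $n$, put $n(\varepsilon)=\infty$.

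**Theorem 2.** For $0<\varepsilon\le a_1R^2/4$,

$$\frac{\nu(\varepsilon)}{101}\le n(\varepsilon)\le3C\,\nu(\varepsilon).$$

**Proof:** Put $\lambda=\varepsilon/R^2$ and $p_j=\min(1,a_j/\lambda)$. Then $p_1=1$ and $\nu=\sum p_j$.

For the upper bound suppose $\nu<\infty$, and let $r$ be the number of $a_j$ greater than $\lambda$. Then $r+1\le2\nu$, and (1) holds with $\Theta=\lambda\nu$. Apply Theorem 1 with $n=\lceil2C\nu\rceil$ and $y$ a global minimizer.

For the lower bound consider the quadratics

$$E_l(z)=\frac12a_1(z_1-R)^2+\frac12\sum_{j=2}^la_jz_j^2. \tag{14}$$

For every orthogonal matrix $U$, the functional $E_d(Ux)$ belongs to $\mathcal F_d$. Since $E_d(0)>\varepsilon$, we have $n(\varepsilon)\ge1$.

Suppose $n\ge1$ and $\nu-1>100n$. Choose $d$ with $\sum_{j=2}^dp_j\ge100n$. A uniformly random $U$ maps any subspace of dimension $n$ to one distributed as $H_n$. It therefore suffices to show that $\min_{H_n}E_d>\varepsilon$ with probability greater than $1/2$.

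Let $\varphi_j\in\mathbb R^n$ be the rows of $\Phi$, and put $M=\sum_{j=2}^dp_j\varphi_j\varphi_j^T$. This matrix is almost surely invertible. By the Cauchy–Schwarz inequality, for every $c\in\mathbb R^n$,

$$2E_d(\Phi c)\ge\lambda\big[4((\varphi_1,c)-R)^2+(Mc,c)\big]\ge\frac{\varepsilon}{\frac14+(M^{-1}\varphi_1,\varphi_1)}. \tag{15}$$

By rotation invariance, $(M^{-1}\varphi_1,\varphi_1)$ has the law of $\|\varphi_1\|^2(M^{-1})_{11}$.

Consider the matrix with rows $\sqrt{p_j}\,\varphi_j$, $j\ge2$. The number $1/(M^{-1})_{11}$ is the squared distance of its first column from the span of its other columns. Given those columns, it is a Gaussian quadratic form with eigenvalues in $[0,1]$ and trace at least $99n$. By Chebyshev's inequality, it is below $99n/2$ with probability at most $8/99$. Also $\mathbb P(\|\varphi_1\|^2>8n)\le1/8$.

Hence $(M^{-1}\varphi_1,\varphi_1)\le16/99<1/4$ with probability greater than $3/4$, and then (15) gives $E_d>\varepsilon$ on $H_n$. It follows that $\nu\le100n(\varepsilon)+1\le101n(\varepsilon)$. ∎

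## 4. COMPUTATIONAL SCHEME

Theorem 2 counts unknowns. The reduced problem is still nonconvex, so we now count evaluations of $F$.

Let $N(\varepsilon)$ be the least $N$ such that, for every $d$, some randomized method using at most $N$ evaluations returns, for each $F\in\mathcal F_d$, a point with $F\le\min F+\varepsilon$ with probability at least $1/2$. The result below holds whether an evaluation returns only the value of $F$ or also all its derivatives.

When $\sum a_j<\infty$, the optimal exponent is approached by the following scheme.

Step 1. Fix a small $\theta>0$ and compute

$$\varepsilon_1=\frac\varepsilon{1+\theta},\qquad u=\frac{R^2}{2\varepsilon_1},\qquad t=\frac{R^2}{uD'(u)}. \tag{16}$$

Step 2. Draw independent standard Gaussian vectors $\phi_1,\dots,\phi_N$.

Step 3. Evaluate $F(\sqrt t\,\phi_i)$ for $i=1,\dots,N$, and return the best point.

**Theorem 3.** For $0<\varepsilon<a_1R^2/2$,

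$$N(\varepsilon)+1\ge\frac12\exp\Big(\frac12D\Big(\frac{R^2}{2\varepsilon}-\frac1{a_1}\Big)\Big). \tag{17}$$

In particular, $N(\varepsilon)=\infty$ for these $\varepsilon$ if $\sum a_j=\infty$. If $\sum a_j<\infty$, then

$$\ln N(\varepsilon)=\Big(\frac12+o(1)\Big)\sum_{j\ge1}\ln\Big(1+\frac{a_jR^2}{2\varepsilon}\Big)\qquad(\varepsilon\to0). \tag{18}$$

**Proof:** *Lower bound.* Fix an integer $l$ and a number $\varepsilon_2$ with $\varepsilon<\varepsilon_2<a_1R^2/2$. Choose a smooth concave function $\chi$ with $\chi(0)=0$ and $0\le\chi'\le1$ that equals a constant greater than $\varepsilon$ on $[\varepsilon_2,\infty)$. For $d\ge l$ and a uniformly random orthogonal $U$, put

$$F_U(x)=\chi(E_l(Ux)).$$

Concavity of $\chi$ gives $F_U''\le U^TE_l''U$, so $F_U\in\mathcal F_d$.

Fix $x\ne0$ and put $s^2=\|x\|^2/d$. As $d\to\infty$, the total variation distance between the first $l$ coordinates of $Ux$ and $sz$, with $z$ standard Gaussian in $\mathbb R^l$, tends to zero [20]. By scaling, this distance does not depend on $x$.

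Put $v=R^2/(2\varepsilon_2)-1/a_1>0$. A Gaussian integration gives

$$\mathbb Ee^{-vE_l(sz)/s^2}=\exp\Big(-\frac{va_1R^2}{2s^2(1+va_1)}\Big)\prod_{j\le l}(1+va_j)^{-1/2}.$$

The first factor equals $e^{-v\varepsilon_2/s^2}$. Markov's inequality therefore gives, uniformly in $x$,

$$\mathbb P\big(E_l(Ux)\le\varepsilon_2\big)\le\prod_{j\le l}(1+va_j)^{-1/2}+o(1). \tag{19}$$

For $x=0$ this probability is zero.

Run a given method on the constant function $\chi(\varepsilon_2)$. Its $N$ queries and its output are independent of $U$. Unless one of these points satisfies $E_l(Ux)\le\varepsilon_2$, the run on $F_U$ is identical and fails. Hence $N+1$ times the right side of (19) is at least $1/2$. Letting $d\to\infty$, then $l\to\infty$, then $\varepsilon_2\downarrow\varepsilon$ proves (17).

*Upper bound.* Let $\bar a=\sum a_j<\infty$. Normalize $F$ so that $\min F=F(y)=0$, with $\|y\|\le R$. All estimates below are uniform in $d$ and $F$, for fixed $\theta$.

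Since every $a_j$ is positive, $uD'(u)\to\infty$ and $\ln u=o(D(u))$ as $u\to\infty$. For small $\varepsilon$ we thus have $2\varepsilon_1/\bar a\le t\le R^2$, and $\tau=\varepsilon_1^2$ is less than $t$. Apply Lemma 1 with $T=t-\tau$, $\zeta=\varepsilon_1^2$ and

$$w_j(s)=\frac1{1+ua_j(t-s)/t},\qquad\beta(s)=\sum_{j\le d}a_jw_j(s)^2.$$

Continue the process with $\Sigma_s=I$ on $(T,t]$. By (16),

$$\frac12\int_0^T\beta\,ds\le\frac t2\sum_j\frac{a_j}{1+ua_j}=\frac t2D'(u)=\varepsilon_1.$$

Hence $F(X_T)<\varepsilon_1+\varepsilon_1^2$ with probability $1-o(1)$.

Condition on such a value of $X_T$. Since $F\ge0$ and $\operatorname{tr}F''\le\bar a$, the conditional mean of $F(X_t)$ is at most $\varepsilon_1+O(\varepsilon_1^2)$. The inequalities $F\ge0$ and $F''\le a_1I$ imply $\|\nabla F\|^2\le2a_1F$. By the Gaussian Poincaré inequality, the conditional variance is at most $2a_1\tau$ times the conditional mean, and so is $O(\varepsilon_1^3)$. Chebyshev's inequality gives

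$$\mathbb P\big(F(X_t)\le\varepsilon\big)=1-o(1). \tag{20}$$

We now compare $X_t$ with $B_t$. The stochastic Fubini theorem gives

$$X_t=B_t+\int_0^tb_s\,ds,\qquad b_s=\frac yt+\int_0^s\frac{\Sigma_{s'}-I}{t-s'}\,dB_{s'}.$$

For any adapted drift $b$, the relative entropy of the law of $B+\int b$ with respect to Wiener measure is at most $\frac12\mathbb E\int\|b_s\|^2ds$ [18]. The relative entropy $\mathcal K$ of $X_t$ with respect to $B_t$ is no larger. By the Itô isometry and Lemma 1 b),

$$\mathcal K\le\frac{R^2}{2t}+\frac12\int_0^T\frac{1+\sum_j(1-w_j(s))^2}{t-s}\,ds.$$

Direct integration gives

$$\int_0^t\frac{(1-w_j(s))^2}{t-s}\,ds=\ln(1+ua_j)-\frac{ua_j}{1+ua_j}.$$

Since $R^2/t=uD'(u)$, it follows that

$$\mathcal K\le\frac12D(u)+\frac12\ln\frac t\tau=\Big(\frac12+o(1)\Big)D(u). \tag{21}$$

Let $p=\mathbb P(F(B_t)\le\varepsilon)$. Restricting the two laws to the set $\{F\le\varepsilon\}$ and its complement shows that

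$$\mathcal K\ge\mathbb P(F(X_t)\le\varepsilon)\ln(1/p)-\ln2.$$

By (20) and (21), $\ln(1/p)\le(\frac12+o(1))D(u)$. Step 3 succeeds with probability greater than $1/2$ once $N\ge1/p$.

The function $D$ is concave and vanishes at zero, so $D(u)\le(1+\theta)D(R^2/2\varepsilon)$. As $\theta$ is arbitrary, the upper bound in (18) follows. Concavity also shows that the value of $D$ in (17) is asymptotic to $D(R^2/2\varepsilon)$, which gives the lower bound in (18). ∎

Randomization is essential for $\varepsilon<a_1R^2/2$. Given a deterministic method, take $l=1$ and $d>N+1$, and choose the first row of $U$ orthogonal to the $N+1$ points of its run on the constant function. The method then fails on $F_U$.

## 5. EXAMPLES

**Example 1.** Let $a_j=j^{-p}$. For $p>1$, Theorems 2 and 3 give, as $\varepsilon\to0$,

$$n(\varepsilon)\asymp\Big(\frac{R^2}\varepsilon\Big)^{1/p},\qquad\ln N(\varepsilon)\sim\frac{\pi}{2\sin(\pi/p)}\Big(\frac{R^2}{2\varepsilon}\Big)^{1/p}.$$

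Here we used $\int_0^\infty\ln(1+x^{-p})\,dx=\pi/\sin(\pi/p)$. One random correction thus has error $O(R^2n^{-p})$ for every functional in the class. This is the order obtained for a quadratic by correcting along its $n$ leading eigenvectors. The case $p=2$ is the decay of the Green's matrix in the third example of [1]. For $0<p\le1$ and small $\varepsilon$, both quantities are infinite.

For $a_j=e^{-bj}$ with $b>0$, the error decreases exponentially in $n$, and $\ln N(\varepsilon)\sim(4b)^{-1}\ln^2(1/\varepsilon)$.

**Example 2.** Consider $r\ge1$ nonlinear equations $g_1(x)=\dots=g_r(x)=0$ with a solution within distance $R$ of $x_0$. Suppose that each $g_i$ is $C^2$ and that its Hessian has trace norm at most $\Theta$ everywhere. Put

$$F=\zeta\ln\sum_{i=1}^r2\cosh(g_i/\zeta),\qquad\zeta>0.$$

The Hessian of $F$ is the sum of a matrix of rank at most $r$ and a matrix of trace norm at most $\Theta$. By Weyl's inequalities, (1) holds for every $\zeta$, although the leading eigenvalues may grow without bound as $\zeta\to0$.

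Apply Theorem 1 with $n\ge C(r+1)$, and let $\zeta\to0$ on the compact set $\{x_0+s\Phi c:\|c\|=1\}$. With probability at least $1-e^{-n/C}$, the space $x_0+H_n$ contains a point with

$$\max_i|g_i(x)|\le\frac{C\Theta R^2}{2n}.$$

No upper or lower bound on the Jacobian is needed.

**Example 3.** Let $\Gamma\subset\mathbb R^d$ be a nonempty, properly embedded minimal submanifold without boundary, of codimension $r$. Its mean curvature vanishes, so Brownian motion on $\Gamma$ solves the Itô equation $dX=\Pi(X)\,dB$, where $\Pi$ is the tangent projector. It does not explode, because its quadratic variation grows linearly and $\Gamma$ is closed.

After translation and rescaling, its position at time one has the form (6). Apply Lemma 3 to shrinking neighborhoods of $\Gamma$. For every $x_0$ and every $n\ge C(r+1)$, the space $x_0+H_n$ meets $\Gamma$ with probability at least $1-e^{-n/C}$, whatever $d$ and the curvature of $\Gamma$ may be.

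## 6. CONCLUSION

Under the pointwise condition (1), a random correction space removes the largest Hessian eigenvalues of a nonconvex functional as effectively as those of a quadratic, up to an absolute constant. For a prescribed eigenvalue decay, this determines the necessary dimension up to absolute factors. The necessary number of evaluations is determined with the exact constant in the exponent. For small $\varepsilon$, both are bounded independently of $d$ precisely when the decay is summable.

The constant $C$ given by our proof is far too large for practical use, and the Corollary requires a new subspace and a global minimization in $n+1$ variables at each step. We have not determined the best value of $C$, or whether one fixed random subspace gives the same rate over all iterations.
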